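# Expressivity of Pruned Networks in the Graphon Limit: Continuity, a Min-Cut Formula, and Shuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

The masks produced by Pruning at Initialisation (PaI) converge to graphons as the width grows. It has been unclear whether this limit determines what a pruned network can compute, since existing guarantees use a fully connected core that is typically of logarithmic size. We show that the limit determines expressivity at the scale of the full width. For every convergent sequence of masks, with no assumption on how it was generated, the width of the largest dense layer that the mask can simulate is $(\kappa(\mathcal W)+o(1))n$, where $\kappa$ is a cut-continuous function of the limit graphon. For every graphon of the Factorised Saliency Model we compute $\kappa$ by a min-cut formula over neurons and edges. For deep ReLU networks whose layers are all pruned and trainable, we give a necessary and sufficient condition on the layer graphons for simulating every dense layer, under a condition on the widths. The underlying graphon functional is concave, so shuffling a mask never lowers its asymptotic expressivity. The SNIP, GraSP and SynFlow graphons are strictly less expressive than their shuffles, and at high sparsity one-step SynFlow wastes asymptotically half of its weights. Finally, gradient flow on a pruned layer attains the limiting expressivity in a time independent of the width.

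## 1 Introduction

Pruning at Initialisation selects a sparse subnetwork before training, using scores such as SNIP (Lee et al., 2019), GraSP (Wang et al., 2020) and SynFlow (Tanaka et al., 2020). Pham et al. (2025) proposed to describe the resulting masks by graphons. Pham et al. (2026) proved that the masks of their Factorised Saliency Model converge, and identified the limits. For this programme to compare pruning methods, the limit must determine the properties of the network that we care about.

The most basic such property is expressivity. Pham et al. (2026) obtain universal approximation on $k$ coordinates by finding neurons that are connected to all $k$ of them. With edge probability $p$ this needs $np^k\to\infty$, so it reaches only $k=O(\log n)$ and uses a vanishing fraction of the mask. The remaining weights are harder to account for. Their contribution is the rank of a matrix, and rank is in general discontinuous under the weak convergence that the cut metric provides.

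There is also an empirical puzzle. The PaI graphons are heterogeneous, yet shuffling PaI masks within each layer preserves or improves accuracy (Frankle et al., 2021; Su et al., 2020). An exact theory of expressivity should say which graphons are better, and by how much.

We develop such a theory. Our main contributions are:

- **The graphon determines expressivity.** The dimension of the space of linear maps that a pruned layer can realise converges to a cut-continuous, concave functional of its graphon (Theorem 4.1). The width of the largest dense layer that it simulates exactly also converges (Theorem 4.2). Both theorems are deterministic, so they cover iterative and trained masks as well.
- **A min-cut formula for PaI.** We compute both limits for all factorised saliency graphons (Theorem 4.3). Shuffling never hurts, and it strictly helps for SNIP, GraSP and SynFlow (Corollaries 4.5 and 4.6).
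- **A sharp criterion for deep ReLU networks.** The layer graphons determine the dimension of the set of linear maps that the network computes (Theorem 5.2). They also decide whether it can simulate every dense layer (Theorem 5.3).
- **Trainability.** The same functional gives the limiting loss of gradient flow on a pruned layer (Theorem 6.1).

## 2 Related works

**Expressivity of sparse networks.** Gadhikar et al. (2023) show that a network with independent Bernoulli($\rho$) masks contains a target network if it is wider by a factor of order $\log(\text{target size})/\log(1/(1-\rho))$. Giannou et al. (2023) simulate dense layers by tuning normalisation parameters between frozen random matrices, using a full-rank argument. We follow Kileel et al. (2019) in measuring expressivity by dimension. Our results concern arbitrary masks and identify the leading constant.

**Graphon limits of masks.** The Graphon Limit Hypothesis and the Graphon-NTK are due to Pham et al. (2025). The factorised graphons, the dense-core argument and the active rectangle condition are due to Pham et al. (2026). We take convergence of the masks as given and study its consequences.

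**Rigidity and tensor matroids.** Our rank function is that of the tensor matroid, which is dual to the bipartite rigidity matroid of Kalai et al. (2016); see Brakensiek et al. (2024). No general combinatorial description of it is known. Gopalan et al. (2017) conjectured that counting edges in rectangles suffices, and Holzbaur et al. (2021) refuted this. Theorem 4.3 shows that such counts are asymptotically exact for monotone graphons. Rigidity in growing dimension has been studied for random graphs, sharply for $p=o(n^{-1/2})$ by Peled and Peleg (2024) and up to a constant factor by Krivelevich et al. (2026). We know of no earlier convergence theorem for general graphons.

**Proof techniques.** Controlling small eigenvalues through a determinant is the idea behind the approximation theorem of Lück (1994). We obtain the determinant bound from subharmonicity, in place of integrality. We also use the polymatroid theorem of Edmonds (1970), shifting (see Babson and Novik, 2006), an argument of Flanders (1962), and the absorbing method (Rödl et al., 2006).

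## 3 Preliminaries and settings

### 3.1 Preliminaries

A graphon is a measurable function $\mathcal W:[0,1]^2\to[0,1]$, and its density is $\rho=\int\mathcal W$. A matrix $X\in[0,1]^{d\times n}$ defines a step graphon $W_X$. The cut norm is $\|U\|_\square=\sup_{S,T}|\int_{S\times T}U|$. We write $M_n\to\mathcal W$ when both sides of the mask $M_n$ tend to infinity and $W_{M_n}$ converges to $\mathcal W$ in the bipartite cut distance, that is, in cut norm up to separate relabellings of rows and columns.

We use three standard facts (Borgs et al., 2008; Lovász, 2012, Chapters 9–11), in their bipartite form.

- **(G1) Compactness.** Every sequence of masks with both sides tending to infinity has a convergent subsequence. If $M_n\to\mathcal W$, the rows and columns can be ordered so that $\|W_{M_n}-\mathcal W\|_\square\to0$.
- **(G2) Counting.** Let each edge of a simple graph carry a graphon, and integrate their product over the vertex variables. Replacing one graphon $U$ by $U'$ changes the integral by at most $\|U-U'\|_\square$.
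- **(G3) Sampling.** A mask with independent entries is within $o(1)$ of its mean in cut norm, in probability. The $\mathcal W$-random mask has independent Bernoulli($\mathcal W(u_i,v_j)$) entries given i.i.d. uniform $u_i,v_j$, and it converges to $\mathcal W$ in probability. So does the restriction of $M_n\to\mathcal W$ to uniformly random sets of rows and columns whose sizes tend to infinity.

Our convergence theorems are stated for deterministic sequences. They extend to masks that converge in probability by passing to almost surely convergent subsequences.

### 3.2 Setting and notations

We identify a mask $M\in\{0,1\}^{d\times n}$ with its edge set. The symbol $|\cdot|$ denotes cardinality or Lebesgue measure, and $X(F)=\sum_{(i,j)\in F}X_{ij}$.

**Rank of a pruned layer.** Place the layer between a fixed encoder $A\in\mathbb R^{a\times d}$ and a fixed decoder $B\in\mathbb R^{n\times b}$. Define

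$$r_{a,b}(M):=\max_{A,B}\ \dim\{A\theta B:\ \operatorname{supp}\theta\subseteq M\}.$$

If $\mathbf a_i$ are the columns of $A$ and $\mathbf b_j$ the rows of $B$, this space is spanned by the tensors $\mathbf a_i\otimes\mathbf b_j$ with $(i,j)\in M$. The following properties are immediate.

- **(R1)** All pairs $(A,B)$ outside a proper algebraic set attain the maximum for every $M$, and the maximum is the same over $\mathbb C$. Hence $r_{a,b}$ is a matroid rank function. It is invariant under row and column permutations, and it changes by at most one when one entry of $M$ changes.
- **(R2)** $r_{a,b}\le r_{a+1,b}\le r_{a,b}+b$, and symmetrically in $b$.
- **(R3)** If $M$ lies in a rectangle with at most $a$ rows and $b$ columns, then $r_{a,b}(M)=|M|$.

**Effective width.** For a square mask, let $\omega(M):=\max\{k:r_{k,k}(M)=k^2\}$. This is the largest $k$ for which the pruned layer, with a fixed encoder and decoder, realises every dense $k\times k$ layer exactly.

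**Fractional masks.** For $X\in[0,1]^{d\times n}$ put

$$\hat r_{a,b}(X):=\min_{F\subseteq[d]\times[n]}\{r_{a,b}(F)+X(F^c)\}.\tag{1}$$

We write $X_{d,n}$ for the matrix of averages of $\mathcal W$ over the cells of the $d\times n$ grid.

## 4 Expressivity of a pruned layer

### 4.1 Graphon convergence of rank and effective width

**Theorem 4.1 (The graphon determines the rank).** Let $\alpha,\beta\in(0,1]$ and let $\mathcal W$ be any graphon. The limit

$$R_{\alpha,\beta}(\mathcal W):=\lim_{d,n\to\infty}\frac{\hat r_{\lfloor\alpha d\rfloor,\lfloor\beta n\rfloor}(X_{d,n})}{dn}$$

exists. For every sequence of $d\times n$ masks $M_n\to\mathcal W$, with $a/d\to\alpha$ and $b/n\to\beta$,

$$\frac{r_{a,b}(M_n)}{dn}\longrightarrow R_{\alpha,\beta}(\mathcal W).$$

The functional $R_{\alpha,\beta}$ is concave and continuous in the cut distance.

**Theorem 4.2 (The graphon determines the effective width).** Put $R_{0,0}=0$ and

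$$\kappa(\mathcal W):=\max\{\alpha\in[0,1]:R_{\alpha,\alpha}(\mathcal W)=\alpha^2\}.$$

If $n\times n$ masks satisfy $M_n\to\mathcal W$, then $\omega(M_n)/n\to\kappa(\mathcal W)$. In particular $\kappa$ is cut-continuous. Moreover, for every $\alpha$,

$$\kappa(\mathcal W)\ge\alpha-\sqrt{\alpha^2-R_{\alpha,\alpha}(\mathcal W)}.\tag{2}$$

The effective width requires exact surjectivity, although the cut distance ignores $o(n^2)$ edges. One consequence is that it can be estimated from a random submask of constant size. For every $\varepsilon>0$ there is an $m$ such that, for every mask with $n\ge m$, a random $m\times m$ submask $M'$ satisfies $|\omega(M')/m-\omega(M)/n|\le\varepsilon$ with probability at least $1-\varepsilon$. Otherwise (G1) and (G3) would contradict Theorem 4.2.

### 4.2 A min-cut formula for the factorised saliency model

Call a graphon *monotone* if it is at cut distance zero from one that is nonincreasing in each variable. The limits found by Pham et al. (2026) have the form

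$$\mathcal W(u,v)=\mathbb P\big(\varphi(u)\,Q_\psi(v)\,|\xi|>\tau\big),\tag{3}$$

where $\varphi\ge0$ is the input feature profile, $Q_\psi\ge0$ is the quantile function of the neuron feature, and $\xi$ is the edge noise. Sorting $\varphi$ and $Q_\psi$ shows that all of them are monotone.

**Theorem 4.3 (Min-cut formula).** If $\mathcal W$ is monotone, then

$$R_{\alpha,\beta}(\mathcal W)=\alpha\beta-\max_{S,T}\Big\{(\alpha-|S|)_+(\beta-|T|)_+-\int_{S^c\times T^c}\mathcal W\Big\},\tag{4}$$

$$\kappa(\mathcal W)=\min_{S,T}\Bigg\{\frac{|S|+|T|}{2}+\sqrt{\frac{(|S|-|T|)^2}{4}+\int_{S^c\times T^c}\mathcal W}\Bigg\}.\tag{5}$$

Here $S,T\subseteq[0,1]$ are measurable. It suffices to take the rows and columns with the largest features, so each formula is an optimisation over two real numbers.

**Remark 4.4.** The pair $(S,T)$ cuts the layer by removing some neurons and then all the remaining edges. The removed neurons can supply at most an L-shaped part of the target matrix, however many edges they have. The remaining edges must supply the rest. The theorem says that this is the only obstruction.

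Monotonicity cannot be dropped. For two disjoint complete blocks of side $1/2$ and $\alpha=\beta=0.6$, we have $R_{\alpha,\beta}=0.5-0.4^2=0.34$, whereas (4) gives $0.35$. This is the mechanism of the finite counterexample of Kalai et al. (2016) and Holzbaur et al. (2021).

### 4.3 Shuffled versus data-dependent masks

Partition each axis into finitely many intervals, and let $\overline{\mathcal W}$ be the average of $\mathcal W$ on each resulting block. This is the limit obtained by shuffling the mask within each block. A full shuffle gives the constant graphon $\rho$.

**Corollary 4.5 (Shuffling never lowers expressivity).** For every graphon,

$$R_{\alpha,\beta}(\mathcal W)\le R_{\alpha,\beta}(\overline{\mathcal W})\le R_{\alpha,\beta}(\rho)=\min\{\rho,\alpha\beta\}.$$

Consequently $\kappa(\mathcal W)\le\kappa(\overline{\mathcal W})\le\kappa(\rho)=\sqrt\rho$.

The ratio $\kappa^2/\rho$ compares the size of the simulated dense layer with the number of surviving weights.

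**Corollary 4.6 (Cost of heterogeneity).** Let $\mathcal W$ be as in (3), with $\xi$ standard Gaussian and $0<\rho<1$.

1. If $\varphi>0$ almost everywhere and $Q_\psi$ is unbounded, then $\kappa(\mathcal W)<\sqrt\rho$. This covers the SNIP, magnitude GraSP and one-step SynFlow graphons with Gaussian output weights.
2. For one-step SynFlow, where $\varphi\equiv1$ and $\psi$ is half-normal, $\kappa(\mathcal W)^2/\rho\to1/2$ as $\rho\to0$.

These results give an expressivity counterpart to the shuffling experiments of Frankle et al. (2021). They do not conflict with the observation of Pham et al. (2026) that concentrating edges helps a shallow network on a few chosen coordinates.

## 5 Expressivity of deep pruned networks

### 5.1 Masked ReLU networks and active rectangles

We now remove the fixed encoder and decoder. Fix $L\ge2$ and widths $n_0,\dots,n_L$ with $n_\ell/n\to\nu_\ell>0$. For each $\ell\in[L]$, let the $n_{\ell-1}\times n_\ell$ masks $M_n^{(\ell)}$ converge to a graphon $\mathcal W^{(\ell)}$ of density $\rho_\ell$. The pruned network is

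$$f(x)=\sigma\big(\cdots\sigma(x\theta_1+c_1)\cdots\big)\theta_L+c_L,\qquad\operatorname{supp}\theta_\ell\subseteq M_n^{(\ell)},$$

where $\sigma$ is the ReLU and the biases are free. Let $\mathcal V_n$ be the set of all masked products $\theta_1\cdots\theta_L$. It is exactly the set of input-output Jacobians that the network can have on a linear region.

The block-diagonal mask $M_n^\oplus=\bigoplus_\ell M_n^{(\ell)}$ converges to a block-diagonal graphon $\mathcal W^\oplus$. Put $\nu^-=\sum_{\ell<L}\nu_\ell$, $\nu^+=\sum_{\ell>0}\nu_\ell$, and

$$\Lambda:=\nu^-\nu^+\,R_{\nu_0/\nu^-,\,\nu_L/\nu^+}(\mathcal W^\oplus)=\lim_n\frac{r_{n_0,n_L}(M_n^\oplus)}{n^2}.\tag{6}$$

**Assumption 5.1 (Active rectangles).** For every $\varepsilon>0$ there is a $p>0$ with the following property. After deleting at most $\varepsilon n$ neurons from each layer, every rectangle $S\times T$ of every mask contains at least $p|S||T|-o(n^2)$ edges, uniformly in $S$ and $T$.

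This holds if each $\mathcal W^{(\ell)}$ is bounded away from zero on rectangles of area arbitrarily close to one. It therefore holds for (3) with Gaussian noise and positive features. Neurons with zero features should be discarded first.

### 5.2 Dimension and universality

**Theorem 5.2 (Dimension of a deep pruned network).** Suppose that Assumption 5.1 holds and that $\nu_\ell\ge\max\{\nu_0,\nu_L\}$ for $0<\ell<L$. Then

$$\frac{\dim\mathcal V_n}{n^2}\longrightarrow\Lambda\le\min\Big\{\nu_0\nu_L,\ \sum_\ell\rho_\ell\nu_{\ell-1}\nu_\ell\Big\}.$$

Equality holds when the graphons are constant, so layerwise shuffling never lowers $\Lambda$.

**Theorem 5.3 (Criterion for simulating dense layers).** Suppose that Assumption 5.1 holds, $L\ge3$, and $\nu_\ell\ge\nu_0+\nu_L$ for $0<\ell<L$. The following are equivalent.

- (a) $\Lambda=\nu_0\nu_L$.
- (b) There are sets $I_n,O_n$, containing all but $o(n)$ of the inputs and outputs, such that the pruned network computes every affine map $\mathbb R^{I_n}\to\mathbb R^{O_n}$ exactly on any prescribed compact set.
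- (c) There are such sets for which the pruned network approximates every linear map $\mathbb R^{I_n}\to\mathbb R^{O_n}$ uniformly on the unit cube, to any accuracy.

If $\Lambda<\nu_0\nu_L$, then for large $n$ the linear maps $\mathbb R^{n_0}\to\mathbb R^{n_L}$ that can be so approximated form a Lebesgue null set.

In (b) and (c) the other inputs are set to zero and the other outputs are ignored. Exceptional sets cannot be avoided, because a graphon does not detect $o(n)$ isolated neurons.

**Remark 5.4.** Stack $D$ blocks that satisfy (a), with ReLUs between them. By (b), the resulting pruned network contains every dense ReLU network with $D$ layers whose widths are those of the junction layers up to $o(n)$. Note also that $\Lambda$ depends on the layer graphons separately. Unlike the path density of Pham et al. (2026), it does not depend on how neurons are aligned between consecutive masks.

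**Corollary 5.5 (Three layers).** Suppose that Assumption 5.1 holds and $(\nu_0,\dots,\nu_3)=(\alpha,1,1,\alpha)$ with $\alpha\le1/2$. Let $\kappa=\kappa(\mathcal W^{(2)})$. Then (b) holds if $\alpha\le\kappa$, and (c) fails if $\sqrt\alpha>\sqrt\kappa+\sqrt{\rho_1+\rho_3}$.

For example, let all three layers have density $\rho$ and let the middle one have the one-step SynFlow graphon. As $\rho\to0$, the threshold for $\alpha$ is $(1+o(1))\sqrt{\rho/2}$. After shuffling it is $(1+o(1))\sqrt\rho$.

## 6 Trainability

A rank could be carried by tiny singular values, which training would not reach. This does not happen here.

**Theorem 6.1 (Gradient flow attains the rank).** In the setting of Theorem 4.1, let $A$ and $B$ be independent of each other and of the mask, with i.i.d. $\mathcal N(0,1/d)$ and $\mathcal N(0,1/n)$ entries respectively. Fix nonzero targets $\Theta_n\in\mathbb R^{a\times b}$. Train the surviving weights by gradient flow on $\frac12\|A\theta B-\Theta_n\|_F^2$, starting from zero. Then

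$$\lim_{t\to\infty}\ \lim_{n\to\infty}\ \frac{\mathbb E\|A\theta(t)B-\Theta_n\|_F^2}{\|\Theta_n\|_F^2}=1-\frac{R_{\alpha,\beta}(\mathcal W)}{\alpha\beta}.$$

The width limit is taken first, so the time needed for a given accuracy does not grow with the width. By the definition of $r_{a,b}$, no fixed encoder and decoder achieve a smaller limiting loss on isotropic random targets.

## 7 Conclusion

The graphon limit determines the expressivity of a pruned layer and, under Assumption 5.1 and the stated width conditions, of a deep pruned network. For PaI graphons the single-layer answer is a min-cut formula. It shows that heterogeneity has a cost in expressivity, which any benefit from feature selection must outweigh.

Several questions remain open. We treat constant densities and give no rates. We have no closed form for $\Lambda$ with several heterogeneous layers. We do not know whether Theorem 5.3 holds for hidden widths below $\nu_0+\nu_L$. None of our results concerns generalisation.

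## Impact Statement

This work is theoretical. It gives a way to measure how much of a sparse parameter budget is usable, which may help in designing cheaper training methods.

---

# Appendix

**Organisation of the Appendix.**

- Appendix A proves Theorem 4.1.
- Appendix B proves Theorem 4.2.
- Appendix C proves the min-cut formula and its corollaries.
- Appendix D proves the results on deep networks.
- Appendix E proves Theorem 6.1.

## A Proof of Theorem 4.1

By (R2) we may take $a=\lfloor\alpha d\rfloor$ and $b=\lfloor\beta n\rfloor$, and we drop these subscripts. Put

$$R^*:=\limsup_{d,n\to\infty}\frac{\hat r(X_{d,n})}{dn}.$$

**High-level summary of the proof.** Concavity of $\hat r$ bounds the limiting rank above by $R^*$. For the lower bound, we show that with a Gaussian encoder and decoder the limiting spectrum of the layer depends only on the graphon. We may therefore evaluate it on a specially built mask, on which a block-diagonal encoder and decoder have high rank. A determinant inequality transfers this rank to the Gaussian pair.

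### A.1 Fractional masks and editing

By (1), $\hat r$ is concave, nondecreasing, permutation invariant and 1-Lipschitz in the entrywise $\ell^1$ norm. By (R1) it agrees with $r$ on binary masks. Averaging over permutations shows that **replacing $X$ by its averages over the blocks of a row and column partition does not decrease $\hat r(X)$**.

**Lemma A.1.** For every $X\in[0,1]^{d\times n}$ there is a random mask $\mathbf M$ with $\mathbb E\mathbf M=X$ and $\mathbb E\,r(\mathbf M)\ge\hat r(X)$.

*Proof.* The theorem of Edmonds (1970) states that, for any matroid, the minimum in (1) equals the largest sum of entries of a matrix $Y\le X$ in the convex hull of the independent sets. So there is a random independent set with mean $Y\le X$ and expected size $\hat r(X)$. Add edges at random to raise its mean to $X$. ∎

**Lemma A.2 (Editing).** Let $M_n\to\mathcal W$ and let $\mathcal W'$ be a graphon. There are masks $M_n'\to\mathcal W'$ that differ from $M_n$ in $(\|\mathcal W-\mathcal W'\|_1+o(1))dn$ entries. If $\mathcal W'\le\mathcal W$, we can take $M_n'\subseteq M_n$.

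*Proof.* Order the masks as in (G1). Put $f=(\mathcal W-\mathcal W')_+/\mathcal W$ and $g=(\mathcal W'-\mathcal W)_+/(1-\mathcal W)$, with $0/0=0$. Independently, delete each edge with probability equal to the cell average of $f$, and add each non-edge with probability equal to the cell average of $g$.

Multiplication by a fixed bounded function preserves cut-norm convergence of uniformly bounded kernels, as one sees by approximating it in $L^1$ by step functions. Cell averages converge in $L^1$. Hence the mean of the edited mask converges to $\mathcal W(1-f)+(1-\mathcal W)g=\mathcal W'$, and the expected fraction of changes converges to $\|\mathcal W-\mathcal W'\|_1$. By (G3) and Chebyshev's inequality, suitable realisations exist. ∎

### A.2 The upper bound

Order $M_n$ as in (G1). Split the rows and the columns into $m$ nearly equal intervals, and denote block averages by a bar. Then

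$$r(M_n)\le\hat r(\overline{M}_n)\le\hat r(X_{d,n})+\|\overline M_n-\overline X_{d,n}\|_1+\|\overline X_{d,n}-X_{d,n}\|_1.$$

For fixed $m$, the first error term is $o(dn)$ by cut-norm convergence. The second, divided by $dn$, converges to the $L^1$ distance between $\mathcal W$ and its $m\times m$ step average, which vanishes as $m\to\infty$. Thus

$$r(M_n)\le\hat r(X_{d,n})+o(dn).\tag{7}$$

### A.3 The limiting spectrum

Let $J$ be the linear map $\theta\mapsto A\theta B$ on matrices supported on $M$, and let

$$H=JJ^*=\sum_{(i,j)\in M}(\mathbf a_i\otimes\mathbf b_j)(\mathbf a_i\otimes\mathbf b_j)^*.$$

Take $A$ and $B$ independent, with i.i.d. centred Gaussian entries of variances $1/d$ and $1/n$, either real or circular complex. Let $\mu_M$ be $1/(dn)$ times the expected counting measure of the $ab$ eigenvalues of $H$. By (R1), $\mu_M((0,\infty))=r(M)/(dn)$.

**Lemma A.3.** There is a measure $\mu_{\mathcal W}$ on $[0,16]$, of mass $\alpha\beta$, such that $\mu_{M_n}\to\mu_{\mathcal W}$ weakly and in all moments whenever $M_n\to\mathcal W$. It is the same in the real and complex cases. Moreover,

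$$\big|\mu_{\mathcal W}((0,\infty))-\mu_{\mathcal W'}((0,\infty))\big|\le\|\mathcal W-\mathcal W'\|_1.\tag{8}$$

*Proof.* For $q\ge1$, with indices read cyclically,

$$\operatorname{tr}H^q=\sum_{i_1,\dots,i_q}\ \sum_{j_1,\dots,j_q}\ \prod_tM_{i_tj_t}\prod_t\langle\mathbf a_{i_t},\mathbf a_{i_{t+1}}\rangle\prod_t\langle\mathbf b_{j_t},\mathbf b_{j_{t+1}}\rangle.$$

Expanding the inner products of the $\mathbf a_i$ gives closed walks of length $2q$ on the complete bipartite graph that indexes the entries of $A$. Only walks that use each of their edges at least twice have nonzero expectation. Such a walk visits at most $q+1$ vertices. Equality holds exactly when it traverses each edge of a tree once in each direction, and its expectation is then $d^{-q}$ in both cases.

Let $\pi$ be the partition of $[q]$ that records which $i_t$ coincide. We obtain

$$\mathbb E\prod_t\langle\mathbf a_{i_t},\mathbf a_{i_{t+1}}\rangle=d^{1-|\pi|}\big(c_\pi\alpha^{q+1-|\pi|}+o(1)\big),$$

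where $c_\pi$ counts the tree walks with partition $\pi$ up to relabelling. The sum $\sum_\pi c_\pi$ is a Catalan number, so it is at most $4^q$. The same computation applies to $B$.

Let $F_{\pi,\pi'}$ be the simple bipartite graph that joins a block of $\pi$ to a block of $\pi'$ when they intersect. Since $M_{ij}^2=M_{ij}$, repeated edges have no effect. By (G1) and (G2),

$$\int x^q\,d\mu_{M_n}\longrightarrow\sum_{\pi,\pi'}c_\pi c_{\pi'}\,\alpha^{q+1-|\pi|}\beta^{q+1-|\pi'|}\,t(F_{\pi,\pi'},\mathcal W)\le16^q,$$

where $t$ is the homomorphism density. The method of moments gives $\mu_{\mathcal W}$.

Changing $e$ entries of $M$ changes $H$ by a matrix of rank at most $e$. So it changes the number of eigenvalues above any $x$ by at most $e$. Apply this to the masks of Lemma A.2 at common continuity points $x>0$, and let $x\downarrow0$. This gives (8). ∎

### A.4 A determinant comparison

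For $\lambda>0$ put $\Phi(A,B)=\log\det(I+\lambda H)$.

**Lemma A.4.** Let $A,B$ be complex Gaussian as above. Let $A_0\in\mathbb C^{a\times d}$ have orthonormal rows, and let $B_0\in\mathbb C^{n\times b}$ have orthonormal columns. For every mask and every $\lambda>0$,

$$\mathbb E\,\Phi(A,B)\ge\Phi(A_0,B_0)-8dn.$$

The point is that the loss does not depend on $\lambda$.

*Proof.* Write $A=GA_0+A'$, where $G=AA_0^*$. The $a\times a$ matrix $G$ has i.i.d. complex Gaussian entries of variance $1/d$. The remainder $A'$ is independent of $G$, and $zA'$ has the law of $A'$ when $|z|=1$.

By the Cauchy–Binet formula, $\det(I+\lambda JJ^*)$ is a sum of squared moduli of minors of $\sqrt\lambda J$. Hence $z\mapsto\Phi(GA_0+zA',B)$ is subharmonic, and its mean on the unit circle is at least its value at zero. Doing the same for $B$, with $G'=B_0^*B$, gives

$$\mathbb E\,\Phi(A,B)\ge\mathbb E\,\Phi(GA_0,B_0G').$$

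Let $H_0$ be the matrix $H$ for $(A_0,B_0)$, and let $\Gamma$ be the operator $Y\mapsto GYG'$. The matrix $H$ for $(GA_0,B_0G')$ is $\Gamma H_0\Gamma^*$. Put $\Sigma=\min(\Gamma^*\Gamma,I)$, in the sense of functional calculus. Using first $\Sigma\preceq\Gamma^*\Gamma$ and then $\Sigma\preceq I$,

$$\begin{aligned}\det(I+\lambda\Gamma H_0\Gamma^*)&\ge\det(I+\lambda H_0^{1/2}\Sigma H_0^{1/2})\\&=\det(I+\lambda\Sigma^{1/2}H_0\Sigma^{1/2})\ \ge\ \det\Sigma\cdot\det(I+\lambda H_0).\end{aligned}$$

Let $s_i$ and $s'_j$ be the eigenvalues of $G^*G$ and $G'^*G'$, and write $\log_-s=\max\{0,-\log s\}$. The eigenvalues of $\Gamma^*\Gamma$ are the products $s_is'_j$, so

$$-\log\det\Sigma\le b\sum_i\log_-s_i+a\sum_j\log_-s_j'.$$

We have $\log_-s\le s-\log s$ and $\mathbb E\sum_is_i=a^2/d\le d$. Also, $d^a|\det G|^2$ is a product of independent Gamma($j$) variables for $j=1,\dots,a$, and the logarithm of the $j$-th has mean at least $\log j-1$. Thus

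$$\mathbb E\sum_i\log s_i\ge\log a!-a-a\log d\ge a\log(a/d)-2a\ge-3d.$$

Hence $\mathbb E\sum_i\log_-s_i\le4d$, and likewise $\mathbb E\sum_j\log_-s_j'\le4n$. The total loss is at most $4bd+4an\le8dn$. ∎

### A.5 The lower bound

**Lemma A.5.** $\mu_{\mathcal W}((0,\infty))\ge R^*$.

*Proof.* Fix large $d_0,n_0$. Put $X=X_{d_0,n_0}$, $a_0=\lfloor\alpha d_0\rfloor$ and $b_0=\lfloor\beta n_0\rfloor$. Choose a generic $a_0\times d_0$ encoder $A_{00}$ and a generic $n_0\times b_0$ decoder $B_{00}$. We may orthonormalise the rows of the first and the columns of the second, since this changes no rank. Let $c>0$ be the smallest nonzero eigenvalue of $H$ for this pair, over the finitely many $d_0\times n_0$ masks.

Build a $Kd_0\times Kn_0$ mask as a $K\times K$ array of independent copies $\mathbf M_{kl}$ of the random mask in Lemma A.1. Group its rows and columns by their position within a block. It then consists of $d_0n_0$ submatrices, each with i.i.d. Bernoulli($X_{ij}$) entries. By (G3) and the law of large numbers, we can fix realisations that converge to $W_X$ as $K\to\infty$ and satisfy

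$$\sum_{k,l}r_{a_0,b_0}(\mathbf M_{kl})\ge(\hat r(X)-o(1))K^2.$$

Extend $I_K\otimes A_{00}$ by further orthonormal rows to a matrix $A_0$ with $\lfloor\alpha Kd_0\rfloor$ rows. Extend $I_K\otimes B_{00}$ to $B_0$ in the same way. The matrix $H_0$ has a principal submatrix equal to the direct sum of the matrices $H$ of the masks $\mathbf M_{kl}$. Therefore

$$\Phi(A_0,B_0)\ge(\hat r(X)-o(1))K^2\log(1+\lambda c).$$

Apply Lemma A.4, divide by $K^2d_0n_0$, and let $K\to\infty$ using Lemma A.3. This gives

$$\mu_{W_X}((0,\infty))\log(1+16\lambda)\ \ge\ \int\log(1+\lambda x)\,d\mu_{W_X}\ \ge\ \frac{\hat r(X)}{d_0n_0}\log(1+\lambda c)-8.$$

Letting $\lambda\to\infty$ yields $\mu_{W_X}((0,\infty))\ge\hat r(X)/(d_0n_0)$. As $d_0,n_0\to\infty$, $W_X\to\mathcal W$ in $L^1$, and (8) completes the proof. ∎

### A.6 Conclusion

The set $(0,\infty)$ is open, so Lemma A.3, (7) and Lemma A.5 give

$$\mu_{\mathcal W}((0,\infty))\le\liminf\frac{r(M_n)}{dn}\le\limsup\frac{r(M_n)}{dn}\le R^*\le\mu_{\mathcal W}((0,\infty)).$$

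All these quantities are therefore equal. Every sequence of sizes carries masks that converge to $\mathcal W$, so (7) shows that the limit superior defining $R^*$ is a limit. We record that

$$R_{\alpha,\beta}(\mathcal W)=\mu_{\mathcal W}((0,\infty)).\tag{9}$$

Concavity is inherited from $\hat r$. For continuity, let $\mathcal W_k\to\mathcal W$. Choose masks of growing size within $1/k$ of $\mathcal W_k$ whose normalised ranks are within $1/k$ of $R_{\alpha,\beta}(\mathcal W_k)$. These masks converge to $\mathcal W$, so $R_{\alpha,\beta}(\mathcal W_k)\to R_{\alpha,\beta}(\mathcal W)$. ∎

## B Proof of Theorem 4.2

**Lemma B.1 (Small codimension is repaired by low rank).** Let $\mathcal S\subseteq\mathbb R^{a\times b}$ be a subspace of codimension $c$. There are subspaces $U\subseteq\mathbb R^a$ and $V\subseteq\mathbb R^b$, each of dimension at most $\sqrt c+1$, such that

$$\mathcal S+U\otimes\mathbb R^b+\mathbb R^a\otimes V=\mathbb R^{a\times b}.$$

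*Proof.* Start with $\mathcal K=\mathcal S^\perp$ and $U=0$. While some $u$ has $\dim u^\top\mathcal K>\sqrt c$, add $u$ to $U$ and replace $\mathcal K$ by $\{Y\in\mathcal K:u^\top Y=0\}$. This happens at most $\sqrt c$ times. Then choose $u$ maximising $\dim u^\top\mathcal K$, add it to $U$, and put $V=u^\top\mathcal K$.

We claim that if $Y\in\mathcal K$ and $u^\top Y=0$, then every row of $Y$ lies in $V$. Suppose instead that $w^\top Y\notin V$ for some $w$. Choose $Y_1,\dots,Y_t\in\mathcal K$ such that the vectors $u^\top Y_i$ form a basis of $V$. For small $\varepsilon\ne0$, the vectors $(u+\varepsilon w)^\top Y_i$ and $(u+\varepsilon w)^\top Y=\varepsilon w^\top Y$ are linearly independent. This contradicts the choice of $u$.

A matrix $Y$ orthogonal to all three summands therefore has its rows in $V$ and also orthogonal to $V$. So $Y=0$. ∎

Apply the lemma to $\mathcal S=\{A\theta B:\operatorname{supp}\theta\subseteq M\}$, with $a=b$ and generic $A,B$. Compose $A$ and $B$ with surjections that annihilate $U$ and $V$. This gives

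$$\omega(M)\ge a-\sqrt{a^2-r_{a,a}(M)}-1.$$

By Theorem 4.1, for every $\alpha$,

$$\liminf\frac{\omega(M_n)}n\ge\alpha-\sqrt{\alpha^2-R_{\alpha,\alpha}(\mathcal W)}.\tag{10}$$

By (R2), the function $\alpha^2-R_{\alpha,\alpha}(\mathcal W)$ is continuous and nondecreasing in $\alpha$. So it vanishes exactly on $[0,\kappa]$, and (10) with $\alpha=\kappa$ gives $\liminf\omega(M_n)/n\ge\kappa$.

Conversely, if $\omega(M_n)/n\to\alpha$ along a subsequence, then Theorem 4.1 gives $R_{\alpha,\alpha}(\mathcal W)=\alpha^2$, so $\alpha\le\kappa$. Thus $\omega(M_n)/n\to\kappa$, and (10) becomes (2). Continuity follows as in Section A.6. ∎

## C Proofs of Theorem 4.3 and Corollaries 4.5 and 4.6

### C.1 Shifting

**Lemma C.1.** Let rows $i$ and $i'$ of $F$ have neighbourhoods $N$ and $N'$. Let $F'$ be obtained by replacing them with $N\cup N'$ and $N\cap N'$. Then $r(F')\le r(F)$. The same holds for columns.

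*Proof.* Take generic vectors for $F'$. Evaluate $F$ with the same vectors, except that row $i'$ uses $\mathbf a_i+\varepsilon\mathbf a_{i'}$, where $\varepsilon\ne0$. The resulting span contains the tensors of all the other rows, together with

- $\mathbf a_i\otimes\mathbf b_j$ for $j\in N$,
- $(\mathbf a_i+\varepsilon\mathbf a_{i'})\otimes\mathbf b_j$ for $j\in N'\setminus N$,
- $\mathbf a_{i'}\otimes\mathbf b_j$ for $j\in N\cap N'$.

As $\varepsilon\to0$, this family converges to the generic family of $F'$. For small $\varepsilon$ its rank is therefore at least $r(F')$. ∎

### C.2 Proof of Theorem 4.3

We may assume that $\mathcal W$ is nonincreasing in each variable, and then so is $X=X_{d,n}$. We claim that

$$\hat r(X)=ab-\max_{0\le s\le d,\ 0\le t\le n}\big\{(a-s)_+(b-t)_+-X(E_{s,t})\big\},\tag{11}$$

where $E_{s,t}=\{(i,j):i>s,\ j>t\}$.

For the upper bound, take $F=E_{s,t}^c$ in (1). Its tensors lie in $U\otimes\mathbb R^b+\mathbb R^a\otimes V$ with $\dim U\le s$ and $\dim V\le t$. Hence $r(F)\le ab-(a-s)_+(b-t)_+$.

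For the lower bound, choose among the minimisers of (1) one with the smallest value of $\sum_{(i,j)\in F}(i+j)$. The operation of Lemma C.1 with $i<i'$ increases neither $r(F)$ nor $X(F^c)$. If it changes $F$, it decreases this sum. So it leaves $F$ unchanged, and the same holds for columns. Thus $F$ is closed under decreasing either index.

If $(a,b)\in F$, then $r(F)=ab$ by (R3), and $ab$ is at least the right side of (11). Otherwise, let $s<a$ be the number of rows $i$ with $(i,b)\in F$, and let $t<b$ be the number of columns $j$ with $(a,j)\in F$. Then $F$ contains $([a]\times[b])\setminus E_{s,t}$, and $F\cap E_{s,t}\subseteq[a]\times[b]$. By (R3) and $X\le1$,

$$r(F)\ge ab-(a-s)(b-t)+|F\cap E_{s,t}|,\qquad X(F^c)\ge X(E_{s,t})-|F\cap E_{s,t}|.$$

Adding these inequalities proves (11).

Divide (11) by $dn$ and pass to the limit. This gives (4) with $S,T$ initial intervals, and by monotonicity these are optimal among sets of the same measures.

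Finally, $R_{k,k}(\mathcal W)=k^2$ if and only if

$$(k-|S|)_+(k-|T|)_+\le\int_{S^c\times T^c}\mathcal W\qquad\text{for all }S,T.\tag{12}$$

Solving (12) for $k$ gives (5). ∎

### C.3 Proof of Corollary 4.5

The block average of $X_{d,n}$ is within $o(dn)$ in $\ell^1$ of the grid matrix of $\overline{\mathcal W}$. Block averaging does not decrease $\hat r$, so $R_{\alpha,\beta}(\mathcal W)\le R_{\alpha,\beta}(\overline{\mathcal W})$. A second averaging gives the next inequality.

Taking $F$ empty or full in (1) gives $R_{\alpha,\beta}(\rho)\le\min\{\rho,\alpha\beta\}$. For the reverse inequality, the constant matrix $\min\{\rho,ab/(dn)\}$ is a convex combination of the zero matrix and indicators of $a\times b$ rectangles. Apply (R3) and concavity. The statements on $\kappa$ follow from its definition. ∎

### C.4 Proof of Corollary 4.6

*Part 1.* By dominated convergence, the column degree $\int\mathcal W(u,v)\,du$ tends to $1$ as $v\to1$. So there is a set $T$ with $0<|T|<\sqrt\rho$ on which it exceeds $\sqrt\rho$. Then

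$$\int_{[0,1]\times T^c}\mathcal W<\sqrt\rho\,(\sqrt\rho-|T|),$$

and (12) fails for $k=\sqrt\rho$ and $S=\emptyset$.

*Part 2.* Here $\mathcal W(u,v)=w(v)$. Since $(k-s)_+\le k(1-s)$ for $k,s\in[0,1]$, the binding case of (12) is $S=\emptyset$. Optimising over $T$ shows that $k\le\kappa$ if and only if $\int\min\{w,k\}\ge k^2$. Equality holds at $k=\kappa$.

Let $\zeta,\zeta'$ be independent half-normal variables, with density $h$ and tail function $\bar F$. Then $\rho=\mathbb P(\zeta\zeta'>\tau)$, and $\rho\to0$ means $\tau\to\infty$. With $k=\bar F(y)$, the condition $k\le\kappa$ becomes

$$\bar F(y)^2/\rho\ \le\ \mathbb P(\zeta>y\mid\zeta\zeta'>\tau).\tag{13}$$

On the event $\{\zeta\zeta'>\tau\}$, the variable $\zeta$ has unnormalised density $h(x)\bar F(\tau/x)$. Put $x=\sqrt\tau+s$ and use

$$\tfrac12x^2+\tfrac12(\tau/x)^2=\tau+\tfrac12(x-\tau/x)^2.$$

We have $x-\tau/x\to2s$ and $|x-\tau/x|\ge|s|$. By the Mills ratio estimate, $\sqrt\tau\,e^\tau h(x)\bar F(\tau/x)$ converges to $\frac2\pi e^{-2s^2}$, and for $\tau\ge1$ it is at most $(1+|s|)e^{-s^2/2}$. Hence $\rho\asymp\tau^{-1/2}e^{-\tau}$, and the conditional law of $\zeta-\sqrt\tau$ converges to $\mathcal N(0,1/4)$.

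Fix $s\ne0$ and take $y=\sqrt\tau+s$. The left side of (13) tends to $0$ if $s>0$ and to $\infty$ if $s<0$. The right side converges to a number in $(0,1)$. So the solution of $\bar F(y)=\kappa$ satisfies $y-\sqrt\tau\to0$. Equality in (13) then gives $\kappa^2/\rho\to1/2$. ∎

## D Proofs of results in Section 5

**High-level summary of the proof.** We tile the network by small fully connected subnetworks, called tubes, and put weights only inside them. The differential of the product map then splits into one block for each pair of tubes, and Theorem 4.1 computes the ranks of these blocks. If the hidden layers are wide enough, the product can be made zero at this point. A small reserved subnetwork repairs the remaining codimension. The implicit function theorem then gives a neighbourhood of zero, and scaling gives every matrix.

Put $P_\ell=\theta_1\cdots\theta_{\ell-1}$ and $Q_\ell=\theta_{\ell+1}\cdots\theta_L$. The differential of the product map is

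$$(\dot\theta_\ell)_\ell\ \mapsto\ \sum_\ell P_\ell\dot\theta_\ell Q_\ell=[P_1,\dots,P_L]\,\Big(\bigoplus_\ell\dot\theta_\ell\Big)\begin{bmatrix}Q_1\\\vdots\\Q_L\end{bmatrix}.\tag{14}$$

### D.1 A point of almost maximal rank

**Proposition D.1.** Under the hypotheses of Theorem 5.2, there are masked weights at which (14) has rank at least $(\Lambda-o(1))n^2$. If $\nu_\ell\ge\nu_0+\nu_L$ for all hidden layers, the weights can also be chosen to have product zero.

*Proof.* **Step 1: reduction to graphons bounded below.** Fix $\varepsilon>0$. Delete $\lceil\varepsilon n_\ell\rceil$ neurons from layer $\ell$, including those excluded by Assumption 5.1 for a suitably smaller parameter. By (G1), any subsequence has a further subsequence along which the remaining masks converge to graphons bounded below by some $p>0$.

The ratios of the widths are unchanged. By (R1), (R2) and (6), $\Lambda$ changes by $O(\varepsilon)$. Weights on the remaining network extend by zero. Since $\varepsilon$ and the subsequence are arbitrary, we may assume that $\mathcal W^{(\ell)}\ge p$ for every $\ell$. Lemma A.2 then provides submasks $\widetilde M_n^{(\ell)}\subseteq M_n^{(\ell)}$ that converge to the constant $p$.

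**Step 2: tiling by tubes.** Fix large integers $m$ and $N$, and put $m_\ell=\lfloor m\nu_\ell\rfloor$. The $m_\ell$ satisfy the same width inequalities as the $\nu_\ell$. A *tube* $\mathsf t=(\mathsf t_0,\dots,\mathsf t_L)$ consists of $m_\ell$ neurons from each layer $\ell$, with consecutive sets completely joined in $\widetilde M_n^{(\ell)}$.

Choose uniformly at random $K=\min_\ell\lfloor n_\ell/(Nm_\ell)\rfloor$ disjoint *groups*, each an ordered list of $Nm_\ell$ neurons from every layer $\ell$. Note that $K\ge(1-o(1))n/(Nm)$. In each group, select a maximal family of disjoint tubes by a fixed rule that reads only the edges of $\widetilde M_n$ inside that group.

For distinct groups $g$ and $h$, consider three collections of entries:

- those of $\widetilde M_n$ inside $g$;
- those of $\widetilde M_n$ inside $h$;
- for each $\ell$, those of $M_n^{(\ell)}$ from layer $\ell-1$ of $g$ to layer $\ell$ of $h$.

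They involve distinct pairs of neurons. By (G2), in the probability of any configuration we may replace $\widetilde M_n$ by the constant $p$, with error $o(1)$. The remaining factors, one for each $\ell$, involve disjoint sets of neurons. So as $n\to\infty$ the collections become independent. The first two become i.i.d. Bernoulli($p$), and the third becomes a family of independent $\mathcal W^{(\ell)}$-random masks.

Let $t_N$ be the expected number of tubes selected in a group in this limit. Then $t_N/N\to1$ as $N\to\infty$. Indeed, fix $\eta>0$. By (G2) and (G3), with probability tending to one, any choice of at least an $\eta$ fraction of each layer of the group contains a tube. A maximal family therefore has at least $(1-\eta)N$ tubes.

For distinct tubes define

$$r(\mathsf t,\mathsf t'):=r_{m_0,m_L}\Big(\bigoplus_\ell M_n^{(\ell)}[\mathsf t_{\ell-1},\mathsf t'_\ell]\Big).$$

Let $e_m$ be the expectation of the same rank for independent $\mathcal W^{(\ell)}$-random masks of sizes $m_{\ell-1}\times m_\ell$. By (G3) and Theorem 4.1, $e_m/m^2\to\Lambda$. By the independence just proved, the sum of $r(\mathsf t,\mathsf t')$ over ordered pairs of tubes in different groups has expectation $K(K-1)(t_N^2e_m+o(1))$. Take $m$ and then $N$ large, and fix a choice of groups that attains at least the expectation. Letting these parameters grow slowly with $n$, we obtain disjoint tubes with

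$$\sum_{\mathsf t\ne\mathsf t'}r(\mathsf t,\mathsf t')\ge(\Lambda-o(1))n^2.\tag{15}$$

**Step 3: weights inside a tube.** Choose matrices $E_\ell\in\{0,1\}^{m_{\ell-1}\times m_\ell}$ such that, for every $\ell\in[L]$, the product $E_1\cdots E_{\ell-1}$ has full row rank and $E_{\ell+1}\cdots E_L$ has full column rank. Rectangular identity matrices have this property.

If $m_\ell\ge m_0+m_L$ for all hidden layers, make a different choice. Copy the input along the first $m_0$ coordinates of the hidden layers, and copy their last $m_L$ coordinates to the output. Then, in addition, $E_1\cdots E_L=0$.

In each tube, independently, take square standard Gaussian matrices $G_0,\dots,G_L$ and set $\theta_\ell=G_{\ell-1}^{-1}E_\ell G_\ell$. Set all other weights to zero. With the second choice of $E_\ell$, the product of the whole network is zero. Within a tube,

$$G_0P_\ell=(E_1\cdots E_{\ell-1})G_{\ell-1},\qquad Q_\ell G_L^{-1}=G_\ell^{-1}(E_{\ell+1}\cdots E_L).$$

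So, up to the invertible factors $G_0$ and $G_L$, the encoder $[P_1,\dots,P_L]$ of a tube has an absolutely continuous law, and so does its decoder. The encoder of one tube is independent of the decoder of another. Almost surely, every such pair is generic.

In (14), an edge from $\mathsf t$ to $\mathsf t'$ affects only the block $\mathsf t_0\times\mathsf t_L'$ of the product. These edges span a space of dimension $r(\mathsf t,\mathsf t')$ in that block. Distinct pairs give disjoint blocks, so (15) finishes the proof. ∎

### D.2 Proof of Theorem 5.2

The set $\mathcal V_n$ is the image of a polynomial map. It is therefore semialgebraic, and its dimension is the maximal rank of (14). This rank is at most $r_{n_0,n_L}(M_n^\oplus)$. Together with (6) and Proposition D.1, this gives the limit.

The stated bound on $\Lambda$ holds because the rank is at most $n_0n_L$ and at most the number of edges.

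For constant graphons, take $n_\ell=\lfloor\nu_\ell n\rfloor$, and put $C_\ell=\rho_\ell n_{\ell-1}n_\ell$ and $C=\sum_\ell C_\ell$. With probability $C_\ell/\max\{C,n_0n_L\}$, choose a uniformly random $n_0\times n_L$ rectangle in block $\ell$. With the remaining probability, choose the empty mask. Each entry of block $\ell$ is then chosen with probability at most $\rho_\ell$. By (R3), the expected rank is $\min\{C,n_0n_L\}$. Concavity and monotonicity of $\hat r$ give equality in the bound. ∎

### D.3 An absorbing subnetwork

**Lemma D.2.** Let $L\ge3$, suppose that Assumption 5.1 holds, and fix $\delta>0$. For each hidden layer, let $\Omega_\ell$ be a set of at least $\delta n$ of its neurons. There is a $c>0$ such that the following holds for large $n$. There are sets $I$ and $O$, omitting at most $\delta n$ inputs and $\delta n$ outputs, such that every matrix in $\mathbb R^{I\times O}$ of rank at most $cn$ is a masked product that uses only the hidden neurons in the sets $\Omega_\ell$.

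*Proof.* By Assumption 5.1, for each $\eta>0$ there is a $\gamma>0$ such that, for large $n$, every rectangle with both sides at least $\eta n$ has edge density at least $\gamma$. This has two consequences.

- Given a set of at least $\eta n$ neurons, fewer than $\eta n$ neurons of an adjacent layer have fewer than $\gamma\eta n$ neighbours in it.
- Any two sets of size $h$ in adjacent layers have a matching of size $h-o(n)$, uniformly, because a maximal matching leaves an empty rectangle.

Choose $c_1\in(0,\delta]$ and $O$ so that every $o\in O$ has at least $c_1n$ neighbours in $\Omega_{L-1}$. Shrink $\Omega_1,\dots,\Omega_{L-2}$ to size $h=\lfloor c_1n\rfloor$. Then choose $c_2>0$ and $I$ so that every $i\in I$ has at least $c_2n$ neighbours in $\Omega_1$.

Let $\theta_2,\dots,\theta_{L-2}$ be the indicator matrices of matchings of size $h-o(n)$ between consecutive sets $\Omega_\ell$. Let $\theta_{L-1}$ be generic on the edges between $\Omega_{L-2}$ and $\Omega_{L-1}$, and put $\Xi=\theta_2\cdots\theta_{L-1}$. For $o\in O$, let $\mathcal E_o\subseteq\mathbb R^h$ be the span of the columns of $\Xi$ indexed by the neighbours of $o$. A matching of size $k$ gives generic rank at least $k$. By Sylvester's rank inequality, every $\mathcal E_o$ has codimension at most some common $e=o(n)$.

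Put $s=\lfloor c_2n/2\rfloor$, and take a generic matrix $G=[G_1\ G_2]\in\mathbb R^{h\times(s+e)}$. The $e$ columns of $G_2$ span every quotient $\mathbb R^h/\mathcal E_o$, and any $s+e$ rows of $G$ are linearly independent.

Write the target as $YZ$, with $Y\in\mathbb R^{I\times s}$ and $Z\in\mathbb R^{s\times O}$. For each $o$, choose $Z'_o\in\mathbb R^e$ with $G_1Z_o+G_2Z'_o\in\mathcal E_o$. This yields a masked $\theta_L$ with

$$\Xi\theta_L=G\begin{bmatrix}Z\\Z'\end{bmatrix}.$$

Each $i\in I$ has at least $s+e$ neighbours in $\Omega_1$, so there is a masked $\theta_1$ with $\theta_1G=[Y\ 0]$. Then $\theta_1\Xi\theta_L=YZ$. We may take $c=c_2/3$. ∎

### D.4 Proof of Theorem 5.3

**(a) implies (b).** Fix $\varepsilon>0$ and reserve a uniformly random $\varepsilon$ fraction of every layer. By (G3), we can fix the reserved sets so that the remaining masks converge to the same graphons. They still satisfy Assumption 5.1. Their widths are scaled by $1-\varepsilon$, so they still satisfy (a).

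Proposition D.1 gives weights $\theta^*$ on the remaining network with product zero, at which the image of the differential has codimension $o(n^2)$.

Apply Lemma D.2 to the reserved hidden neurons, and remove the reserved inputs and outputs from the resulting sets $I$ and $O$. These sets omit $O(\varepsilon n)$ neurons. Restrict the product map to $I\times O$, which does not increase the codimension. By Lemma B.1, there is a linear space $\mathcal Z\subseteq\mathbb R^{I\times O}$, consisting of matrices of rank $o(n)$, such that the map

$$(\theta,Z)\mapsto(\theta_1\cdots\theta_L)[I,O]+Z,\qquad Z\in\mathcal Z,$$

has surjective differential at $(\theta^*,0)$. Its value there is zero, so its image contains a neighbourhood of zero.

By Lemma D.2, the reserved neurons realise every $Z\in\mathcal Z$. The two subnetworks have disjoint hidden neurons, so their products add. Hence the masked products on $I\times O$ contain a neighbourhood of zero. Scaling the first layer shows that they contain every matrix. Now let $\varepsilon\to0$ slowly with $n$.

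On a compact set, large biases keep every hidden ReLU in its linear regime. The last bias cancels the resulting offset and adds any desired one. This proves (b).

**(b) implies (c)** trivially.

**(c) implies (a).** Suppose that a pruned network is within $\eta$ of $x\mapsto x\Theta$ in every output coordinate on the unit cube. The activation patterns divide the cube into at most $N_0=2^{n_1+\dots+n_{L-1}}$ convex sets. On each of them the network is affine, with a matrix $\theta_1D_1\theta_2\cdots D_{L-1}\theta_L\in\mathcal V_n$, where the $D_\ell$ are diagonal.

One of these sets has volume at least $1/N_0$. By Fubini's theorem and convexity, it contains a segment of length at least $1/(2N_0)$ in each coordinate direction. So its matrix is within $4N_0\eta$ of $\Theta$ in every entry. Since $N_0$ does not depend on $\eta$, every approximable $\Theta$ lies in the closure of $\mathcal V_n$. The same argument applies after restricting to $I_n\times O_n$.

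Taking the closure does not change the dimension of a semialgebraic set, and projection does not increase it. Thus (c) gives $\dim\mathcal V_n\ge|I_n||O_n|$, and Theorem 5.2 gives (a). If $\Lambda<\nu_0\nu_L$, then for large $n$ the closure of $\mathcal V_n$ has dimension less than $n_0n_L$, so it is a null set. ∎

### D.5 Proof of Corollary 5.5

The two outer masks have $(\alpha(\rho_1+\rho_3)+o(1))n^2$ edges in total. By (R1) and (6),

$$R_{\alpha,\alpha}(\mathcal W^{(2)})\le\Lambda\le R_{\alpha,\alpha}(\mathcal W^{(2)})+\alpha(\rho_1+\rho_3).$$

If $\alpha\le\kappa$, the first inequality gives $\Lambda=\alpha^2$. Conversely, if $\Lambda=\alpha^2$, the second inequality and (2) give $\alpha\le\kappa+\sqrt{\alpha(\rho_1+\rho_3)}$. This implies $\sqrt\alpha\le\sqrt\kappa+\sqrt{\rho_1+\rho_3}$. Both claims now follow from Theorem 5.3. ∎

## E Proof of Theorem 6.1

Under gradient flow, the residual at time $t$ is $-e^{-tH}\Theta_n$. The law of $H$ is invariant under signed permutations of the rows of $A$ and of the columns of $B$. Sign changes force the off-diagonal entries of $\mathbb E\,e^{-2tH}$ to vanish, and permutations force its diagonal entries to be equal. Hence, by Lemma A.3,

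$$\frac{\mathbb E\|A\theta(t)B-\Theta_n\|_F^2}{\|\Theta_n\|_F^2}=\frac{dn}{ab}\int e^{-2tx}\,d\mu_{M_n}(x)\ \longrightarrow\ \frac1{\alpha\beta}\int e^{-2tx}\,d\mu_{\mathcal W}(x).$$

As $t\to\infty$, the right side tends to $\mu_{\mathcal W}(\{0\})/(\alpha\beta)$. By (9), this equals $1-R_{\alpha,\beta}(\mathcal W)/(\alpha\beta)$. ∎
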